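# Large deviations for resampling from the past

Claude

*Autonomous unpublished manuscript*

**Abstract.** Atchadé (2006) proposed restarting an MCMC sampler, at times of order $k^\alpha$, from a uniformly chosen point of its own past. We ask how likely the resulting estimate is to be wrong by a fixed amount. For a geometrically ergodic chain and a bounded function, this probability is exponentially small in the number $n$ of iterations. With resampling, we prove that its logarithm is only of order $-n^{1-1/\alpha}$ in the worst case. For a class of chains that includes Random Walk Metropolis samplers we find the exact logarithmic asymptotics, which have three regimes in $\alpha$. For the mean of a Gaussian target and the recommended value $\alpha=1.3$, the speed is $n^{3/8}$, with an explicit constant. A small change to the algorithm restores the exponential rate for bounded functions.

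*Key words:* Monte Carlo methods, Resampling, Large deviations, Geometric ergodicity, Random Walk Metropolis

## 1. Introduction

A Markov Chain Monte Carlo (MCMC) estimate usually comes from a single simulation, so one needs to know that misleading simulations are rare. Geometric ergodicity gives this assurance. The probability that the average of a bounded function misses its target by a fixed amount decays exponentially (Kontoyiannis and Meyn, 2003).

Atchadé (2006) proposed to interrupt the chain at times $a_k\approx k^\alpha$ and restart it from a uniformly chosen past state. He showed that, for geometrically ergodic chains, the limit distribution is unchanged. In this paper we ask whether the exponential guarantee also survives.

In general it does not. The sampler may make one early excursion into the tail of the target and keep resampling from it. This is far more likely than misbehaving for the whole simulation. We show that this scenario determines the error probability, and we compute its cost. The answer depends on $\alpha$ and on the tail of the target, and it changes form at two critical values of $\alpha$.

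Earlier work on the efficiency of related schemes mostly concerns typical fluctuations. See Atchadé (2010) for resampling from an auxiliary chain, Janson, Mailler and Villemonais (2021) for urns with infinitely many colours, and Weibel (2025) for chains indexed by trees.

Large deviations at speed $n$ are known for self-interacting chains on finite state spaces (Budhiraja, Waterbury and Zoubouloglou, 2023); see also the lower bound of Bertoin and Minchev (2026). Boci and Mailler (2021) treat the position of a walk that relocates to its past after i.i.d. waiting times. These results do not cover ergodic averages on an unbounded space with growing gaps between resamplings.

The idea that an early excursion can reduce the speed of large deviations is the "initial giant leap" of Jack and Harris (2020). They analyse it exactly for a Gaussian elephant random walk and use it to derive lower bounds for other models. Here we obtain matching upper and lower bounds. We also use the tree description of relocations of Mailler and Uribe Bravo (2019). The law that appears in our rates was found by Haas (2017), as the height of a typical point in a tree built by aggregation.

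Section 2 states the main results and Section 3 gives the modified algorithm. Section 4 applies the results to Random Walk Metropolis samplers. The proofs are collected in Section 5.

## 2. Errors under resampling from the past

Let $P$ be a transition kernel with invariant distribution $\pi$ on a countably generated space $(\mathcal X,\mathcal B)$. The schedule is a sequence of integers $0=a_0<a_1<\cdots$ with
$$r_k:=a_{k+1}-a_k\sim \alpha b\,k^{\alpha-1},\qquad \alpha>1,\ b>0 .$$
Draw $X_0$ from a distribution $\nu$. At time $a_k$, $k\ge1$, draw $J_k$ uniformly from $\{0,\dots,a_k-1\}$, independently of the past, and set $X_{a_k}=X_{J_k}$. At all other times draw $X_j\sim P(X_{j-1},\cdot)$. A fixed burn-in period can be absorbed into $\nu$.

We call $[a_k,a_{k+1})$ the $k$-th *run*, and write
$$S_n(f)=\sum_{j<n}f(X_j),\qquad \mu_n(f)=\frac{S_n(f)}n,\qquad \kappa=\frac{\alpha}{\alpha-1},\qquad \ell_n=\alpha b^{1/\alpha}n^{1/\kappa}.$$
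Thus $\ell_n$ is asymptotically the length of the run in progress at time $n$. The plain Markov chain with kernel $P$ is denoted by $(Y_j)$.

Atchadé introduces the method with a Random Walk Metropolis (RWM) sampler for $N(0,1)$, with proposal standard deviation $0.1$ and $a_k=\lceil k^{1.3}\rceil$. For this sampler our results give, for every $u>0$,
$$\log\Pr\Big(\Big|\frac1n\sum_{j<n}X_j\Big|\ge u\Big)\sim-C_*(un)^{3/8},\qquad C_*\approx0.015. \tag{1}$$

The following heuristic explains the three regimes. After $n$ iterations, a typical sample is only about $\ell_n$ transitions away from $X_0$. To spoil the estimate it is therefore enough to begin at a point from which the chain needs about $\ell_n$ steps to return. Suppose this costs $\ell_n^p$ on the logarithmic scale. Controlling the starting points of all runs costs about $\ell_n^{\kappa-1}$, their number. Controlling all transitions costs $n\asymp\ell_n^\kappa$. The regimes correspond to the position of $p$ relative to $\kappa-1$ and $\kappa$.

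### 2.1 Theoretical discussion

The first result needs no ergodicity. Put $g_n(x)=\mathbb E[\mu_n(f)\mid X_0=x]$.

**Theorem 2.1.** *Let $\varepsilon\in(0,1)$. There are $c_\varepsilon>0$ and $n_\varepsilon$, depending only on $\varepsilon$ and the schedule, such that for all $P$ and $\nu$, all measurable $f:\mathcal X\to[0,1]$, all $u\ge0$ and all $n\ge n_\varepsilon$,*
$$\varepsilon\,\nu(g_n\ge u+\varepsilon)\le\Pr(\mu_n(f)\ge u)\le\frac2\varepsilon\sup_{j\ge0}\nu P^j(g_n\ge u-\varepsilon)+\exp(-c_\varepsilon n^{1/\alpha}).$$

When $\nu=\pi$, both bounds involve the stationary probability of a starting point from which the error is to be expected. Down to the level $\exp(-c_\varepsilon n^{1/\alpha})$, a single bad point thus accounts for the error probability.

**Assumption (A).** *$P$ is irreducible and aperiodic. There are $V:\mathcal X\to[1,\infty)$ with $\nu(V)<\infty$, $\rho<1$ and $C<\infty$ such that $|P^jf(x)-\pi(f)|\le C\rho^jV(x)$ for all $j$, $x$ and $|f|\le V$.*

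Under (A), a bounded $f$ with positive asymptotic variance satisfies
$$\lim_{n\to\infty}\frac1n\log\Pr\Big(\frac1n\sum_{j<n}f(Y_j)\ge\pi(f)+u\Big)=-\Lambda^*(u)<0 \tag{2}$$
for small $u>0$. The function $\Lambda^*$ is recalled in Section 5.2. With resampling, the following remains.

**Theorem 2.2.** *Assume (A). For every bounded $f$ and $u>0$ there is $c'>0$ such that, for large $n$,*
$$\Pr(|\mu_n(f)-\pi(f)|\ge u)\le\exp(-c'n^{1-1/\alpha}).$$
*For every $\alpha>1$, the order $n^{1-1/\alpha}$ is attained by a chain satisfying (A).*

For exact asymptotics we need a function $H(x)$ that measures the time taken to return from $x$.

**Assumption (B).** *There is a measurable $H:\mathcal X\to[0,\infty)$ with the following properties, where $\Delta=H(Y_1)-H(Y_0)$.*

- **(B1)** *$P$ is irreducible and aperiodic, and the sets $\{H\le R\}$ are small.*
- **(B2)** *$\sup_x\mathbb E_xe^{\lambda_0|\Delta|}<\infty$ for some $\lambda_0>0$, and $\mathbb E_x\Delta\to-1$ as $H(x)\to\infty$.*
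- **(B3)** *Let $G(t)=\sup_j\nu P^j(H>t)$. For some $p\ge1$ and $c>0$, both $\log\pi(H>t)$ and $\log G(t)$ are equivalent to $-ct^p$ as $t\to\infty$.*

Assumption (B) implies (A), as shown in Section 5.3. The condition on $G$ follows from the one on $\pi$ if $\nu\le C\pi$. In particular, the results below apply after a perfect burn-in.

We call $f$ a *test function of order $q\ge0$* if $\pi(f)=0$, $f$ is bounded on each set $\{H\le R\}$, and, as $H(x)\to\infty$,
$$|f(x)|\sim H(x)^q,\qquad P\big(x,\{y:f(x)f(y)<0\}\big)=o(1/H(x)).$$
By (B2), the last condition is automatic when $f>0$ for large $H$. An example of order $0$ is $1-\mathbf 1_O/\pi(O)$, where $\pi(O)>0$ and $H$ is bounded on $O$. In that case $|\mu_n(f)|$ is the relative error in estimating $\pi(O)$.

Two distribution functions enter the answer. The first, $F$, is that of the random variable $Z>0$ with
$$\mathbb Ee^{-sZ}=\exp\Big(-\kappa\int_0^1(1-e^{-sx})\frac{1-x}{x}\,dx\Big). \tag{3}$$
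The Lévy measure has infinite mass and a positive density on $(0,1)$, so $F$ is continuous and strictly increasing on $[0,\infty)$. The second is
$$F_*(z)=\frac{\kappa z-z^\kappa}{\kappa-1}\quad(0\le z\le1),\qquad F_*(z)=1\quad(z>1).$$

**Theorem 2.3.** *Assume (B). In (i) and (ii), let $f$ be a test function of order $0$ and let $0<u<1$.*

*(i) If $\kappa>p+1$, that is $\alpha<1+1/p$, then*
$$\log\Pr(|\mu_n(f)|\ge u)\sim-c\,\big(\ell_nF^{-1}(u)\big)^p.$$

*(ii) If $p<\kappa<p+1$, then*
$$\log\Pr(|\mu_n(f)|\ge u)\sim-c\,\big(\ell_nF_*^{-1}(u)\big)^p.$$
*If $\kappa=p+1$, all limit points of $\ell_n^{-p}\log\Pr(|\mu_n(f)|\ge u)$ lie between $-cF^{-1}(u)^p$ and $-cF_*^{-1}(u)^p$.*

*(iii) If $\kappa\le p$, then $\Pr(|\mu_n(f)-\pi(f)|\ge u)$ is exponentially small for every bounded $f$ and $u>0$. If $\kappa<p$ and $f$ has positive asymptotic variance, then (2) holds for small $u$ with $X_j$ in place of $Y_j$.*

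So, under (B), the exponential guarantee survives if and only if $p(1-1/\alpha)\ge1$. Moments of the target behave worse still, and their rate has a closed form.

**Theorem 2.4.** *Assume (B) with $\kappa>p+1$. Let $f$ be a test function of order $q>0$, and let $u>0$. With $\gamma$ denoting Euler's constant,*
$$\log\Pr(|\mu_n(f)|\ge u)\sim-c\left[\frac{\Gamma(\kappa+q+1)}{\Gamma(q+1)}\,\big(e^{\gamma-1}\ell_n\big)^\kappa\,u\right]^{p/(\kappa+q)}.$$
*The speed is thus $n^{p/(\kappa+q)}$. For the plain chain, the corresponding probability is at most $\exp(-c'n^{p/(p+q)})$ for some $c'>0$ and all large $n$.*

We do not determine the constants at the boundary values $\kappa=p$ and $\kappa=p+1$, and we do not treat unbounded functions when $\kappa\le p+1$.

## 3. Resampling with a safeguard

The loss comes from restarting at very extreme states. It can be removed by refusing such states.

**Algorithm 3.1.** *Fix $X_0=x$ and $R\ge1$, and let $V$ be as in (A).*

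*(i) At time $a_k$, draw $J_k$ as before. If $V(X_{J_k})\le Rk^2$, set $X_{a_k}=X_{J_k}$. Otherwise set $X_{a_k}=x$.*

*(ii) At all other times, move according to $P$.*

### 3.1 Theoretical discussion

**Theorem 3.1.** *Assume (A). Algorithm 3.1 can be coupled with the original sampler started at $x$ so that the two agree at all times with probability at least $1-CV(x)/R$, where $C$ depends only on $P$ and $V$.*

*For Algorithm 3.1 and every $\alpha>1$, the probability $\Pr(|\mu_n(f)-\pi(f)|\ge u)$ is exponentially small for every bounded $f$ and $u>0$. If $f$ has positive asymptotic variance, then (2) holds for small $u$ with $X_j$ in place of $Y_j$.*

## 4. Examples

### 4.1 Random Walk Metropolis samplers

Let $\pi$ have density proportional to $\exp(-a|x|^p)$ on $\mathbb R^d$, with $p\ge1$. Let $P$ be the RWM kernel with increments $\xi\sim N(0,\sigma^2I)$. Put $H(x)=|x|/v$, where
$$v=\frac{\sigma}{\sqrt{2\pi}}\quad(p>1),\qquad v=\mathbb E\big[\xi_1(1-e^{-a\xi_1});\ \xi_1>0\big]\quad(p=1).$$

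Condition (B1) is standard (Roberts and Tweedie, 1996). For (B2), note that $|\Delta|\le|\xi|/v$. By rotation invariance we may let $x\to\infty$ along the first axis. Then $|x+\xi|-|x|\to\xi_1$. The acceptance probability tends almost surely to $\mathbf 1\{\xi_1<0\}$ if $p>1$, and to $\min(1,e^{-a\xi_1})$ if $p=1$. Dominated convergence gives $\mathbb E_x\Delta\to-1$.

The tail of $H$ under $\pi$ is as in (B3), with $c=av^p$. Since the proposal density is bounded, $P(x,\cdot)\le\varrho_x\delta_x+C_x\pi$ with $\varrho_x<1$. By induction, $P^j(x,\cdot)\le\delta_x+C_x(1-\varrho_x)^{-1}\pi$ for all $j$. Hence (B) holds for every fixed starting point, with or without a fixed burn-in.

For $p=1$ we always have $\kappa>p$, so the speed in Theorem 2.3 is $\ell_n\asymp n^{1-1/\alpha}$. This is the example announced in Theorem 2.2.

### 4.2 The standard normal target

Here $p=2$ and $c=v^2/2$, and the critical values are $\alpha=3/2$ and $\alpha=2$. The function $x/v$ is a test function of order $1$. For $b=1$ and $\alpha<3/2$, Theorem 2.4 gives
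$$\log\Pr\Big(\Big|\frac1n\sum_{j<n}X_j\Big|\ge u\Big)\sim-\frac12\Big[\Gamma(\kappa+2)\,(\alpha ve^{\gamma-1})^\kappa\,un\Big]^{2/(\kappa+1)}.$$
Taking $\sigma=0.1$ and $\alpha=1.3$, so that $\kappa=13/3$, gives (1).

| Quantity estimated | Plain RWM (at least) | With resampling (exactly) |
|---|---|---|
| Probability of a bounded interval | $n$ | $n^{6/13}$ |
| Mean | $n^{2/3}$ | $n^{3/8}$ |
| Second moment | $n^{1/2}$ | $n^{6/19}$ |

Table 1: Order of $-\log\Pr(\text{error})$ for the standard normal target and $\alpha=1.3$.

## 5. Proofs of the theorems

Given $n$, let $K$ be the least integer with $a_K\ge n$. We replace $a_K$ by $n$. This only shortens the last run and does not affect $X_0,\dots,X_{n-1}$. Note that
$$K\asymp n^{1/\alpha}\asymp\ell_n^{\kappa-1},\qquad K\ell_n\sim\alpha n.$$
Let $\mathcal F_k$ be generated by $(X_j)_{j<a_k}$ and $(J_i)_{i<k}$. The constants $C$ and $c'$ may change from line to line.

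Conditionally on all the $J_k$, each $X_j$ has law $\nu P^d$, where $d$ is the number of transitions along its line of descent from $X_0$. Hence
$$\Pr(X_j\in O)\le\sup_d\nu P^d(O)\qquad\text{for all }O\in\mathcal B. \tag{4}$$

### 5.1 Proof of Theorem 2.1

Put $\beta_k=r_k/a_{k+1}$ and
$$\Pi_k=(1-\beta_k)I+\frac{\beta_k}{r_k}\sum_{i<r_k}P^i,\qquad Q_k=\Pi_k\cdots\Pi_{K-1},\qquad Q_K=I.$$
Given $\mathcal F_k$, run $k\ge1$ starts from the distribution $\mu_{a_k}$. So $\mathbb E[\mu_{a_{k+1}}\mid\mathcal F_k]=\mu_{a_k}\Pi_k$. For bounded $f$ it follows that
$$M_k:=\mathbb E[\mu_n(f)\mid\mathcal F_k]=\mu_{a_k}(Q_kf),\qquad g_n=Q_0f. \tag{5}$$

Let $I_i$ be Bernoulli$(\beta_i)$ and let $U_i$ be uniform on $\{0,\dots,r_i-1\}$, all independent. Then
$$Q_k=\mathbb EP^{D_k},\qquad D_k=\sum_{i=k}^{K-1}I_iU_i .$$
Part (i) of the next lemma is a discrete version of the limit found by Haas (2017).

**Lemma 5.1.** *(i) If $k=o(K)$, then $D_k/\ell_n$ converges in law to $Z$.*

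*(ii) $\lim_{\delta\to0}\limsup_{n}d_{TV}(D_{\lfloor\delta K\rfloor},D_0)=0$.*

*Proof.* We have $\beta_i\le C/(i+1)$, and $\beta_i\sim\alpha/i$ apart from the last run. Hence
$$\mathbb E(D_0-D_k)\le\sum_{i<k}\beta_ir_i\le Ck^{\alpha-1}. \tag{6}$$
So the first $\delta K$ terms contribute $O(\delta^{\alpha-1})$ in mean to $D_0/\ell_n$. For the others, a Riemann sum gives
$$\log\mathbb Ee^{-sD_{\lfloor\delta K\rfloor}/\ell_n}\longrightarrow-\int_\delta^1\frac{\alpha\,dy}{y}\int_0^1\big(1-e^{-s\theta y^{\alpha-1}}\big)\,d\theta .$$
Let $\delta\to0$ and substitute $r=y^{\alpha-1}$, $x=\theta r$. The right side becomes $-\kappa\int_0^1r^{-2}\int_0^r(1-e^{-sx})\,dx\,dr$, which is the exponent in (3). This proves (i).

For (ii), let $k=\lfloor\delta K\rfloor$ and $k'=\lfloor\sqrt\delta K\rfloor$. The probability that $I_i=0$ for all $k'\le i\le K-2$ is $a_{k'}/a_{K-1}\to\delta^{\alpha/2}$. Otherwise, given the $I_i$, the sum $D_k$ contains an independent summand that is uniform on at least $c'k'^{\alpha-1}$ consecutive integers. Shifting $D_k$ by $d$ then moves its conditional law by at most $d/(c'k'^{\alpha-1})$ in total variation. Since $D_0-D_k$ is independent of $D_k$, (6) bounds the limit superior by $\delta^{\alpha/2}+C\delta^{(\alpha-1)/2}$. ∎

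*Proof of Theorem 2.1.* The lower bound follows from
$$g_n(x)\le u+\Pr(\mu_n(f)\ge u\mid X_0=x).$$

The upper bound is trivial if $u<\varepsilon$, so let $u\ge\varepsilon$. By Lemma 5.1(ii) there is $\delta>0$ such that $\|Q_kf-g_n\|_\infty\le\varepsilon/4$ for $k=\lfloor\delta K\rfloor$ and large $n$, whatever $P$ and $f$ are.

The only part of $M_{i+1}$ that is not $\mathcal F_i$-measurable is the contribution of run $i$, which lies in $[0,\beta_i]$. Hence $|M_{i+1}-M_i|\le\beta_i$. Since $\sum_{i\ge k}\beta_i^2\le C/k$, Azuma's inequality gives
$$\Pr(\mu_n(f)-M_k\ge\varepsilon/4)\le\exp(-c'\varepsilon^2k).$$

Outside this event, $\mu_n(f)\ge u$ implies $\mu_{a_k}(g_n)\ge u-\varepsilon/2$. As $g_n\le1$, this forces $\mu_{a_k}(\{g_n\ge u-\varepsilon\})\ge\varepsilon/2$. Markov's inequality and (4) finish the proof. ∎

### 5.2 Proofs of Theorems 2.2 and 3.1

We use the multiplicative ergodic theorem (Kontoyiannis and Meyn, 2003, Section 4). In the form below it is the analytic perturbation theorem for the operator $e^{sf}P$ on the space of functions bounded by a multiple of $V$. Under (A), $1$ is a simple eigenvalue of $P$ on this space and the rest of the spectrum lies in a smaller disc.

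**Lemma 5.2.** *Assume (A), and let $f$ be bounded with $\pi(f)=0$. There are $s_0>0$, $\rho_1<1$, functions $\chi_s$ and a convex analytic function $\Lambda$ such that, for $|s|\le s_0$ and $l\ge0$,*
$$\Big|e^{-l\Lambda(s)}\,\mathbb E_xe^{s\sum_{i<l}f(Y_i)}-\chi_s(x)\Big|\le C\rho_1^lV(x),\qquad|\chi_s(x)-1|\le C|s|V(x).$$
*Moreover $\Lambda(0)=\Lambda'(0)=0$, and $\Lambda''(0)$ is the asymptotic variance of $f$.*

Set $\Lambda^*(u)=\sup_{0\le s\le s_0}(su-\Lambda(s))$, which is positive for $u>0$.

We also use the local Gärtner–Ellis theorem (Plachky and Steinebach, 1975). Suppose $n^{-1}\log\mathbb Ee^{s\Sigma_n}\to\Lambda(s)$ on an interval $[0,s_1)$ where $\Lambda$ is differentiable and strictly convex. Then $n^{-1}\log\Pr(\Sigma_n\ge nu)\to-(su-\Lambda(s))$ for $u=\Lambda'(s)$ and $0<s<s_1$. Together with Lemma 5.2, this gives (2).

**Lemma 5.3.** *In the setting of Lemma 5.2, the following hold both for the original sampler and for Algorithm 3.1.*

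*(i) For $u>0$ and $y\ge0$,*
$$\Pr\Big(\mu_n(f)\ge u,\ \max_{k<K}\log V(X_{a_k})\le y\Big)\le\exp\big(-n\Lambda^*(u)+K(y+C)\big).$$

*(ii) If $\Lambda''(0)>0$, then $\liminf n^{-1}\log\Pr(\mu_n(f)\ge u)\ge-\Lambda^*(u)$ for small $u>0$.*

*Proof.* By Lemma 5.2, a run of length $l$ started in $\{V\le e^y\}$ has moment generating function at most $e^{y+C+l\Lambda(s)}$. Condition on the runs successively and apply Markov's inequality to get (i).

For (ii), choose $R'$ with $\nu(V\le R')>0$. For small $s$ we have $\chi_s\ge1/2$ on $\{V\le R'\}$. On this set,
$$C^{-1}\le e^{-l\Lambda(s)}\,\mathbb E_xe^{s\sum_{i<l}f(Y_i)}\le C\qquad\text{for all }l,$$
by Lemma 5.2 for large $l$ and by the boundedness of $f$ for the other $l$.

The event $\mathcal E=\{V(X_0)\le R',\ J_1=\dots=J_{K-1}=0\}$ has probability at least $c'n^{-K}=e^{-o(n)}$. Given $\mathcal E$ and $X_0$, the runs are independent and start at $X_0$. Hence $n^{-1}\log\mathbb E[e^{sS_n(f)}\mid\mathcal E]\to\Lambda(s)$. Apply the Gärtner–Ellis theorem to the conditional laws. ∎

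*Proof of Theorem 2.2.* Apply Lemma 5.3(i) to $\pm(f-\pi(f))$ with $y=\delta\ell_n$. Since $Ky\sim\delta\alpha n$, the bound is exponentially small for small $\delta$. By (A), $\sup_j\nu P^j(V)<\infty$. So, by (4), some run starts outside $\{V\le e^y\}$ with probability at most $CKe^{-\delta\ell_n}$. Sharpness follows from Theorem 2.3 and Section 4.1. ∎

*Proof of Theorem 3.1.* Use the same random choices for both samplers until the first refusal. For the original sampler, (4) and (A) give
$$\sum_{k\ge1}\Pr(V(X_{a_k})>Rk^2)\le CV(x)/R,$$
which proves the first claim. In Algorithm 3.1, all runs before time $n$ start at points with $\log V=O(\log n)$. Since $K\log n=o(n)$, Lemma 5.3 gives the other claims. ∎

### 5.3 Proof of Theorem 2.3

By (B2), $\mathbb E_xe^{\lambda\Delta}\le1+\lambda\mathbb E_x\Delta+C\lambda^2$ for $|\lambda|\le\lambda_0/2$. So, given $\eta\in(0,1/2]$, for all small $\lambda>0$ and all large $R$,
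$$\mathbb E_xe^{\lambda\Delta}\le e^{-\lambda(1-\eta)},\qquad\mathbb E_xe^{-\lambda\Delta}\le e^{\lambda(1+\eta)}\qquad\text{if }H(x)>R. \tag{7}$$

The first inequality is a geometric drift condition. With (B1), it implies (A) for $V=e^{\lambda_1H}$ with $\lambda_1$ small (Meyn and Tweedie, 1993, Theorem 16.0.1). We fix such a $\lambda_1<c$, so that $\nu(V)<\infty$ by (B3).

Let $\tau=\inf\{i\ge0:H(Y_i)\le R\}$. By (7), the two processes
$$\exp\big\{\pm\lambda\big(H(Y_i)-H(x)+i\big)-\lambda\eta i\big\},$$
stopped at $\tau$, are supermartingales under $\Pr_x$. The maximal inequality gives
$$\Pr\nolimits_x\big(|H(Y_i)-H(x)+i|\le\eta i+y\ \text{ for all }i\le\tau\big)\ge1-2e^{-\lambda y}. \tag{8}$$
Since $H\ge0$, the first supermartingale also gives
$$\mathbb E_xe^{\lambda(1-\eta)\tau}\le e^{\lambda H(x)}. \tag{9}$$

Let $\Omega_t=\{\max_{j<n}H(X_j)\le t\}$. If $t$ grows like a positive power of $n$, then (4) and (B3) give
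$$\Pr(\Omega_t^c)\le nG(t)=\exp\big(-(c+o(1))t^p\big). \tag{10}$$
Below, $y_+^0$ means $\mathbf 1\{y>0\}$.

**Lemma 5.4.** *Let $f$ be a test function of order $q\ge0$, let $0<z_1<z_2$, and put $\tilde f=\ell^{-q}f\,\mathbf 1\{H\le z_2\ell\}$. Let $D=D(\ell)$ be nonnegative integer random variables such that $D/\ell$ converges in law to an atomless $\zeta$ as $\ell\to\infty$. Then, uniformly over $H(x)\le z_1\ell$,*
$$\mathbb EP^D\tilde f(x)=\operatorname{sgn}f(x)\;\mathbb E\big(H(x)/\ell-\zeta\big)_+^q+o(1).$$

*Proof.* The functions $\tilde f$ are uniformly bounded for $\ell\ge1$, and $\pi(\tilde f)\to0$. Fix $\varepsilon>0$ and take $\eta$ with $\eta(z_1+1)<\min(\varepsilon/4,\,z_2-z_1)$. The event in (8) with $y=\eta\ell$ has probability $1-o(1)$.

Suppose first that $j\le H(x)-\varepsilon\ell$. On that event, for $i\le j\wedge\tau$,
$$|H(Y_i)-H(x)+i|\le\eta(z_1+1)\ell,\qquad\text{so}\qquad\varepsilon\ell/2\le H(Y_i)\le z_2\ell.$$
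In particular $\tau>j$ for large $\ell$. The probability that $f$ changes sign in one of these steps is at most $z_1\ell\cdot o(1/\ell)$. As $\eta$ can be arbitrarily small,
$$P^j\tilde f(x)=\operatorname{sgn}f(x)\,\big((H(x)-j)/\ell\big)^q+o(1),$$
uniformly in such $j$ and $x$.

Suppose next that $j\ge H(x)+\varepsilon\ell$. On the same event,
$$\tau\le\frac{H(x)+\eta\ell}{1-\eta}\le j-\varepsilon\ell/2 .$$
The strong Markov property at $\tau$ and (A) give $P^j\tilde f(x)=\pi(\tilde f)+o(1)=o(1)$, again uniformly.

Since $\zeta$ is atomless, $\limsup_\ell\sup_h\Pr(|D/\ell-h|<\varepsilon)\to0$ as $\varepsilon\to0$. So the remaining values of $j$ can be ignored. Finally, $\mathbb E(h-D/\ell)_+^q\to\mathbb E(h-\zeta)_+^q$ uniformly for $h\in[0,z_1]$, because these functions of $h$ are monotone and the limit is continuous. ∎

Put $\Phi_q(z)=\mathbb E(z-Z)_+^q$. This function is continuous and strictly increasing on $[0,\infty)$, and $\Phi_0=F$.

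**Lemma 5.5.** *Assume (B) with $\kappa>p$. Let $f$ be a test function of order $q\ge0$, and let $z>0$.*

*(i) $\liminf_n\ell_n^{-p}\log\Pr\big(|\mu_n(f)|\ge\ell_n^q\Phi_q(z)\big)\ge-cz^p$.*

*(ii) If $\kappa<p+1$, $q=0$ and $z<1$, the same holds with $F_*(z)$ in place of $\Phi_0(z)$.*

*(iii) If $\kappa>p+1$, the sequence in (i) converges to $-cz^p$.*

*Proof.* Write $\ell=\ell_n$ and define $\tilde f$ with $z_2=2z$. On $\Omega_{2z\ell}$ we have $\mu_n(f)=\ell^q\mu_n(\tilde f)$. By (10), it suffices to prove the corresponding statements for $\mu_n(\tilde f)$.

*Reaching a high point.* Let $z<z'<3z/2$. By (B3) we can choose a sign $\varsigma=\varsigma_n$ such that
$$O=\{z'\ell<H\le3z\ell/2,\ \varsigma f>0\}\qquad\text{satisfies}\qquad\log\pi(O)\sim-c(z'\ell)^p.$$
By (A), there is $C_1$ such that $\nu P^d(O)\ge\pi(O)/2$ for all $d\ge C_1\ell^p$, once $n$ is large.

Let $k_1$ be the least $k$ with $a_k-k\ge C_1\ell^p$, and put $j^*=a_{k_1}-1$. Then $k_1\asymp\ell^{p/\alpha}$. Since $K\asymp\ell^{\kappa/\alpha}$ and $p<\kappa$, we have $k_1\log n=o(K)$.

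For $k_1<k_2\le K$, consider the event
$$\mathcal E=\{J_k=a_k-1\text{ for }1\le k<k_1\}\cap\{X_{j^*}\in O\}\cap\{J_k=j^*\text{ for }k_1\le k<k_2\}.$$
Given the first of these three events, $X_{j^*}$ has law $\nu P^d$ with $d=a_{k_1}-k_1$. Therefore
$$\Pr(\mathcal E)\ge n^{-k_2}\pi(O)/2. \tag{11}$$

Choose a time uniformly in $[a_{k_1},a_{k_2})$, independently of $D_{k_2}$, and let $D'$ be its distance from the start of its run. Applying (5) at $k_2$, we get
$$\mathbb E\big[\mu_n(\tilde f)\mid\mathcal E,\ X_{j^*}=x\big]=\mathbb EP^{D'+D_{k_2}}\tilde f(x)+O(a_{k_1}/a_{k_2}). \tag{12}$$

*Proof of (i).* Take $k_2=k_1\lceil\log n\rceil$. Then $a_{k_1}/a_{k_2}\to0$, and $k_2\log n=o(\ell^p)$ because $\alpha>1$. Also $k_2=o(K)$, so $D'=o(\ell)$ and $(D'+D_{k_2})/\ell$ converges in law to $Z$.

By (12) and Lemma 5.4,
$$\mathbb E[\varsigma\mu_n(\tilde f)\mid\mathcal E]\ge\Phi_q(z')-o(1).$$
Since $\tilde f$ is uniformly bounded and $\Phi_q(z')>\Phi_q(z)$, the probability $\Pr(\varsigma\mu_n(\tilde f)\ge\Phi_q(z)\mid\mathcal E)$ stays bounded away from $0$. Use (11) and let $z'\downarrow z$.

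*Proof of (ii).* Take $k_2=K$. Now $k_2\log n=o(\ell^p)$ because $\kappa-1<p$, and $D_{k_2}=0$. For $y>0$, a Riemann sum gives
$$\frac1n\sum_{k<K}\min(r_k,y\ell)\longrightarrow\int_0^1\min(1,y\theta^{-1/\kappa})\,d\theta=F_*(y). \tag{13}$$
So $D'/\ell$ has limiting distribution function $F_*$. Conclude as in (i).

*Proof of (iii).* Let $0<z''<z$, and let $g_n$ correspond to $\tilde f$. By Lemmas 5.1 and 5.4, $|g_n|\le\Phi_q(z'')+o(1)$ on $\{H\le z''\ell\}$. Theorem 2.1 is uniform in the function, so it applies to $\pm\tilde f$ rescaled to take values in $[0,1]$. It gives
$$\Pr\big(|\mu_n(\tilde f)|\ge\Phi_q(z)\big)\le C\,G(z''\ell)+2\exp(-c'\ell^{\kappa-1}).$$
The second term is negligible because $\kappa-1>p$. Let $z''\uparrow z$. ∎

*Proof of Theorem 2.3.* Part (i) is Lemma 5.5(iii) with $q=0$. The lower bounds in part (ii) are Lemma 5.5(ii) and, for $\kappa=p+1$, Lemma 5.5(i).

For the upper bound in (ii), let $0<z<F_*^{-1}(u)$. Choose $\eta$ such that $\omega=(1+\eta)/(1-\eta)$ satisfies $\omega F_*(z)<u$. Take $R$ in (7) so large that $|f|\le1+\eta$ on $\{H>R\}$.

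Split a run at $\tau$ and apply Lemma 5.2 to the part after $\tau$. Since $\Lambda\ge0$, for small $s>0$ we obtain
$$\mathbb E_xe^{s\sum_{i<l}f(Y_i)}\le Ce^{l\Lambda(s)}\,\mathbb E_xe^{s(1+\eta)(\tau\wedge l)}\le C\exp\big\{l\Lambda(s)+s\omega\min(l,H(x))\big\}.$$
The last step uses (9) and Jensen's inequality. Multiplying over the runs and using (13), we find
$$\Pr(\mu_n(f)\ge u,\ \Omega_{z\ell_n})\le\exp\big\{-n\big[s(u-\omega F_*(z))-\Lambda(s)+o(1)\big]\big\}.$$
This is exponentially small for small $s$, since $\Lambda(s)=O(s^2)$. The same holds for $-f$. As $\ell_n^p=o(n)$, the upper bound follows from (10) on letting $z\uparrow F_*^{-1}(u)$.

For (iii), apply Lemma 5.3(i) to $\pm(f-\pi(f))$ with $y=\lambda_1\delta\ell_n$, so that $Ky\sim\lambda_1\delta\alpha n$. By (10), $\Pr(\Omega_{\delta\ell_n}^c)$ is exponentially small if $\kappa=p$, and smaller than every exponential if $\kappa<p$. Taking $\delta$ small proves the first claim. Letting $\delta\to0$ and using Lemma 5.3(ii) proves the second. ∎

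### 5.4 Proof of Theorem 2.4

We show that the error is produced during a vanishing initial fraction of the simulation, where Lemma 5.5 applies. The next lemma will control the rest. For $R\ge1$, put
$$w(h)=(1+h)^q\min\{1,(1+h)/R\},\qquad W=w(H).$$

**Lemma 5.6.** *There are $\delta>0$ and $C_0<\infty$, independent of $R$ and $T$, such that for $H(x)\le T$, $0<s\le\delta/w(T)$ and $l\ge1$,*
$$\mathbb E_x\Big[e^{2s\sum_{i<l}W(Y_i)};\ \max_{i<l}H(Y_i)\le T\Big]\le\exp\big(4sTW(x)+C_0sl/R\big).$$

*Proof.* The function $w$ is nondecreasing and $w(h)/(1+h)^{q+1}$ is nonincreasing. Hence, whenever $h\ge0$ and $h+d\ge0$,
$$|w(h+d)-w(h)|\le w(h)\Big[\Big(1+\frac{|d|}{1+h}\Big)^{q+1}-1\Big]\le w(h)\frac{(1+|d|)^{q+1}}{1+h}.$$

Let $\varphi(h)=\int_0^hw$. Put $h=H(x)$ and $\Xi=\varphi(H(Y_1)\wedge T)-\varphi(h)$. By convexity, $\Xi\le\Delta\,w(h+\Delta)$, so
$$\mathbb E_x\Xi\le w(h)\big(\mathbb E_x\Delta+C/(1+h)\big).$$
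The last factor is bounded, and it is at most $-3/4$ beyond some $h_0$ that does not depend on $R$. For $h\le h_0$ we have $w(h)\le C/R$. Therefore
$$\mathbb E_x\Xi\le-\tfrac34w(h)+C_0/(4R).$$

We also have $|\Xi|\le w(T)|\Delta|$ and $|\Xi|\le w(h)(1+|\Delta|)^{q+2}$. From $e^y\le1+y+y^2e^{|y|}$ we get, for small $\delta$,
$$\mathbb E_xe^{4s\Xi}\le1+4s\,\mathbb E_x\Xi+16s\delta\,w(h)\,\mathbb E_x\big[(1+|\Delta|)^{q+3}e^{4\delta|\Delta|}\big]\le e^{-2sW(x)+C_0s/R}.$$
Consequently
$$\exp\Big\{4s\varphi(H(Y_i)\wedge T)+\sum_{j<i}\big(2sW(Y_j)-C_0s/R\big)\Big\}\,\mathbf 1\{H(Y_j)\le T\text{ for all }j<i\}$$
is a supermartingale. It remains to note that $\varphi\ge0$ and $\varphi(H(x))\le TW(x)$. ∎

*Proof of Theorem 2.4.*

*Step 1: the constant.* As $s\to\infty$, the integral in (3) equals $\log s+\gamma-1+o(1)$. Karamata's Tauberian theorem gives $F(z)\sim e^{\kappa(1-\gamma)}z^\kappa/\Gamma(\kappa+1)$ as $z\to0$. Since $\Phi_q(z)=\int_0^zq(z-y)^{q-1}F(y)\,dy$, it follows that
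$$\Phi_q(z)\sim A_qz^{\kappa+q}\quad(z\to0),\qquad A_q=\frac{e^{\kappa(1-\gamma)}\Gamma(q+1)}{\Gamma(\kappa+q+1)}.$$
Define $t=t_n$ by $A_qt^{\kappa+q}=u\ell_n^\kappa$. Then $t^{\kappa+q}\asymp n$ and $t=o(\ell_n)$. We must show that $\log\Pr(|S_n(f)|\ge un)\sim-ct^p$.

*Step 2: the initial part.* Fix a large $L$, and let $m=a_{k_*}$ be the first resampling time with $\ell_m\ge Lt$. Since $m/n=(\ell_m/\ell_n)^\kappa$, we have
$$\ell_m\sim Lt,\qquad m=o(n),\qquad m\ell_m^q\sim un\,L^{\kappa+q}/A_q.$$
Put $\psi_L(y)=L^{\kappa+q}\Phi_q(y/L)/A_q$. By Step 1, $\psi_L(y)\to y^{\kappa+q}$ as $L\to\infty$.

Apply Lemma 5.5(iii) at time $m$. For every $y>0$ and every test function $f_1$ of order $q$,
$$\log\Pr\big(|S_m(f_1)|\ge un\,\psi_L(y)\big)\sim-c(yt)^p. \tag{14}$$
A factor $1+o(1)$ in the threshold has no effect, because $\psi_L$ is strictly increasing and $cy^p$ is continuous in $y$.

Put $T=2t$. Call an event *negligible* if its probability is at most $\exp(-(c+o(1))T^p)$. By (10), $\Omega_T^c$ is negligible. We claim that, for each $\varepsilon>0$ and all large $L$,
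$$\{|S_n(f)-S_m(f)|\ge9\varepsilon n\}\quad\text{is negligible.} \tag{15}$$

Granting this, let $0<y_1<1<y_2<2$. Choose $\varepsilon$ and then $L$ such that $u\psi_L(y_1)<u-9\varepsilon$ and $u\psi_L(y_2)>u+9\varepsilon$. By (14) and (15), the limit points of $t^{-p}\log\Pr(|S_n(f)|\ge un)$ lie in $[-cy_2^p,-cy_1^p]$. Letting $y_1,y_2\to1$ gives the result.

*Step 3: proof of (15).* Let $f_R=f\,\mathbf 1\{H\le R\}$. Fix $R$ so large that
$$|\pi(f_R)|\le\varepsilon,\qquad|f-f_R|\le2W,\qquad C_0/R\le\varepsilon.$$
Apply Lemma 5.3(i) to $\pm(f_R-\pi(f_R))$ with $y=\lambda_1T=o(\ell_n)$. It shows that $\{|S_n(f_R)|\ge2\varepsilon n\}$ is negligible. Also $S_m(f_R)=o(n)$. So it suffices to show that $S_n(W)-S_m(W)\le3\varepsilon n$ outside a negligible event.

Set
$$s=\frac1{4Tw(T)},\qquad\theta_k=8T\sum_{i=k}^{K-1}\frac1{a_i}.$$
Since $\sum_{i\ge k_*}1/a_i\sim\kappa/\ell_m$, we have $\theta_{k_*}\le17\kappa/L\le1$ for large $L$ and $n$. For $k_*\le k\le K$, define
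$$N_k=\exp\big\{s(1+\theta_k)S_{a_k}(W)-C_0sa_k/R\big\}\,\mathbf 1\Big\{\max_{j<a_k}H(X_j)\le T\Big\}.$$

On $\{N_k>0\}$, all past points satisfy $4sTW\le1$. We use $1+\theta_{k+1}\le2$, Lemma 5.6, and the inequality $e^y\le1+2y$ on $[0,1]$. With $j$ ranging over run $k$,
$$\begin{aligned}\mathbb E\Big[e^{s(1+\theta_{k+1})\sum_jW(X_j)};\ \max_jH(X_j)\le T\ \Big|\ \mathcal F_k\Big]&\le e^{C_0sr_k/R}\,\mu_{a_k}\big(e^{4sTW}\big)\\&\le\exp\Big\{\frac{C_0sr_k}R+\frac{8sT}{a_k}S_{a_k}(W)\Big\}.\end{aligned}$$
As $\theta_k=\theta_{k+1}+8T/a_k$, this says that $(N_k)$ is a supermartingale.

Hence $\Pr(N_K>e^{s\varepsilon n}N_{k_*})\le e^{-s\varepsilon n}$. This event is negligible, because $sn\asymp t^{\kappa-1}$ and $\kappa-1>p$. Outside it, on $\Omega_T$,
$$S_n(W)-S_m(W)\le\frac{17\kappa}L\,S_m(W)+2\varepsilon n.$$

Finally, apply (14) with $y=2$ to $f_1=(1+H)^q-\pi((1+H)^q)$. For large $L$ it gives $S_m(W)\le2^{\kappa+q+1}un$ outside a negligible event. This bound does not depend on $L$, so (15) holds for all large $L$.

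*Step 4: the plain chain.* Keep $R$ as above, with $\varepsilon=u/7$. The average of $f_R(Y_j)$ exceeds $2\varepsilon$ in absolute value with exponentially small probability, by Lemma 5.2.

Now take $T=\delta'n^{1/(p+q)}$, with $\delta'$ so small that $4Tw(T)\le\varepsilon n$ for large $n$. This is possible because $p\ge1$. Lemma 5.6 with $l=n$ and $s=\delta/w(T)$ gives
$$\Pr\Big(\sum_{j<n}W(Y_j)\ge2\varepsilon n\Big)\le nG(T)+e^{-2s\varepsilon n}.$$
Both $T^p$ and $sn$ are of order $n^{p/(p+q)}$, which proves the last assertion. ∎
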